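\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\NN{\mathcal{N}}
\def\one{\mathbf{1}}

\begin{document}

\title{Recovering linear preferences from marginal choices\\ when menus are smoothly distributed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what can be learned about heterogeneous preferences when choices cannot be linked to menus. Agents maximize expected utility over lotteries on three or more commonly ranked prizes. Suppose that menus have bounded size, are not always singletons, are independent of preferences, and have a smooth positive density. Then the marginal distributions of menus and of choices identify the entire distribution of preferences. We next drop the data on menus. If menus consist of independent draws from an unknown positive analytic density, then the distribution of choices \emph{alone} identifies this density, together with the joint distribution of preferences and menu sizes among agents who have at least two options. Here preferences must have compact support and mean menu sizes must be bounded across types. Smoothness can replace analyticity when there are finitely many types and menu sizes are bounded and independent of type. For compactly supported preferences, the results extend to linear utility on other polytopes under a sign condition and a no-tie condition at one vertex.
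\end{abstract}

\newpage
\section{Introduction}\label{sec-intro}

Field data record what people chose much more often than what they turned down. For this reason \citet{AR} propose to study stochastic choice using two unlinked distributions, a distribution $\mu$ over menus and a distribution $\lambda$ over chosen alternatives. They show that these marginals identify the Luce model, which has one parameter per alternative. Their findings on heterogeneous preferences are mostly negative. The random utility model implies nothing beyond feasibility, and the marginals typically determine neither the distribution of preferences nor the choice probabilities in a given menu. They leave open what happens on restricted domains of preferences, and name expected utility as an example.

This paper shows that under expected utility one can do without the link between menus and choices, and that in a leading class of models one can do without any data on menus. The alternatives are all lotteries over a finite set of at least three prizes. Agents agree on the ranking of the prizes but differ in their attitudes to risk. Each agent faces a finite random menu and picks the best lottery in it. We obtain three main results.

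First, let menus be independent of preferences, bounded in size and not always singletons, and let them have a smooth positive density. The options within a menu may be dependent. Then $(\mu,\lambda)$ identifies the distribution of preferences, with no further restriction on that distribution (Proposition~\ref{prop-id}). Up to tie-breaking, the marginals therefore determine behavior in every menu. With three prizes, known $\mu$ and a known compact range of preferences, every smooth moment of the preference distribution is the mean of a bounded function of the chosen lottery. Such moments can be estimated at the parametric rate (Proposition~\ref{prop-rate}).

Second, suppose that the menu distribution is unobserved and may depend on the agent's preferences, subject to the same conditions holding uniformly across types. Then $\lambda$ still determines which sets of preferences have positive probability (Proposition~\ref{prop-support}). It need not determine how large these probabilities are.

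Third, suppose that each agent's menu consists of a random number of independent draws from a common positive density. This structure appears in models of fixed-sample search, of job ladders, and of limited consideration capacity. The analyst knows neither the density, nor the distribution of the number of draws, nor the distribution of preferences. If the density is analytic, then $\lambda$ alone identifies the density and the joint distribution of preferences and menu sizes among agents with at least two options (Proposition~\ref{prop-main}). We require that such agents exist, that preferences have compact support, and that mean menu sizes be bounded across types. The dependence between tastes and menu sizes is otherwise unrestricted. With finitely many types and bounded menu sizes that are independent of type, the density only has to be smooth. The result uses no covariates, no repeated choices and no equilibrium conditions.

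The source of identification is geometric. Take three prizes and a single preference. The lotteries that are worse than $x$ form a triangle when $x$ is worse than the middle prize, and a quadrilateral when it is better. The second derivative of the choice density therefore jumps along the indifference line through the middle prize. A smooth positive menu density can rescale this jump but cannot remove it. In a heterogeneous population the lines of all types meet at the middle prize, and a mixed partial derivative at that point reveals weighted binary choice probabilities (Proposition~\ref{prop-formula}). When menus are unobserved, the higher-order terms at the same point separate preferences from availability.

For compactly supported preferences the arguments apply to linear utility on any polytope with a suitable vertex, such as a box of wages and job characteristics. We work in this generality. Section~\ref{sec-limits} shows that identification can fail in one dimension, on a ball, and when agents do not agree on the ranking of prizes.

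\subsection{Literature review}

Our dataset and our question come from \citet{AR}. \citet{GP} characterize random expected utility and prove uniqueness using choice probabilities conditional on every finite menu. \citet{IT} and \citet{GK} recover random coefficients from conditional binary choice probabilities. The last step of our first result is a standard argument of that kind. The new step is to extract such probabilities from a marginal.

The problem of unobserved choice sets goes back at least to \citet{Manski}. With finitely many alternatives and few restrictions on menus, \citet{BCMT} and \citet{EP} obtain partial identification. Point identification has been obtained from variation in characteristics combined with restrictions on consideration \citep{AA,BMT}, and from repeated choices \citep{AK}. \citet{Wang} allows menus to depend on preferences and obtains uniqueness from variation across markets. We use a single distribution of choices, at the cost of assuming a continuum of alternatives and smoothness.

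The closest antecedent of Proposition~\ref{prop-main} is \citet{DMMT}. In their consideration capacity model an agent samples a random number of alternatives uniformly from a finite set. One vector of shares identifies the distribution of this number when there is a known common preference, and generically when the distribution of preferences is known. For unknown preferences they use several choice occasions. \citet{KMMP} give general conditions for identifying finitely many types when the analyst knows which types can choose which alternatives. In our result the preferences and the sampling distribution are both unknown, and there may be a continuum of types. In labor economics, \citet{HMR} show that search frictions bias cross-sectional estimates of the willingness to pay for amenities, and \citet{LLMR} identify a much richer model from matched employer--employee data.

The idea of reading unobserved competition from the singularities of a density appears in \citet{GL}. There, equilibrium bidding creates jumps in the density of winning bids, and the jumps reveal the number of bidders. Our singularities come from the shape of the set of alternatives. It is classical that the volume cut from a polytope by a moving hyperplane is singular at the vertices \citep{CS}, and our proofs use signed decompositions into cones in the manner of \citet{Lawrence}.

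\section{Preliminaries}\label{sec-prelim}

Let $d\ge 2$. The set of alternatives is a convex polytope $X\subset\RR^d$ that coincides with $\RR^d_+$ in a neighborhood of the origin. We write $x=(x_0,x')$ with $x'=(x_1,\ldots,x_{d-1})$. An agent of type $w\in\RR^{d-1}_{++}$ has utility
$$U_w(x)=x_0-w\cdot x'.$$
The set of types is the open set
$$\Omega=\{w\in\RR^{d-1}_{++}:~U_w(v)\ne0\text{ for every vertex }v\neq 0\text{ of }X\}.$$
Thus all agents like one edge leaving the origin and dislike the others, and no agent is indifferent between the origin and another vertex.

\begin{example}[Lotteries]\label{ex-lottery}
There are $d+1$ prizes. Let $x_0$ be the probability of the best prize, and let $x_1,\ldots,x_{d-1}$ be the probabilities of the prizes below the second best. Then $X=\{x\ge0:\sum_ix_i\le1\}$, and the origin gives the second-best prize for sure. Normalize the Bernoulli utilities of the top two prizes to $1$ and $0$. Every strictly monotone expected utility preference is then represented by exactly one $U_w$. Here $\Omega=\RR^{d-1}_{++}$.
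\end{example}

\begin{example}[Characteristics]\label{ex-box}
Let $X=[0,1]^d$, where $x_0$ is a wage and $x'$ lists disamenities. Then $w$ is the vector of willingness to pay. The set $\Omega$ contains every positive $w$ with $\sum_iw_i<1$.
\end{example}

A distribution $\nu$ on $\Omega$ is \emph{admissible} if it is concentrated on a compact subset of $\Omega$. In the lottery case we call \emph{every} distribution on $\Omega$ admissible.

Smooth means $C^\infty$. A smooth function on a polytope is the restriction of a smooth function on the ambient space, and we always work with such an extension. A function is \emph{flat} at a point if it vanishes there together with all its derivatives. We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The letter $C$ denotes positive constants that may change from line to line.

\begin{definition}\label{def-regular}
A distribution $\mu$ over finite menus is \emph{regular} if there are $K$ and smooth symmetric functions $m_k:X^k\to\RR_+$, $k=1,\ldots,K$, such that the menu $\{y^1,\ldots,y^k\}$ is drawn with density $m_k(y^1,\ldots,y^k)$, and $m_k(0,\ldots,0)>0$ for some $k\ge2$.
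\end{definition}

The integral of $m_k$ is the probability that the menu has $k$ options. Under a regular $\mu$ ties have probability zero, and the choice of type $w$ has density
\begin{equation}\label{eq-ell}
\ell_w(x)=\sum_{k=1}^Kk\int_{X^{k-1}}m_k(x,y^2,\ldots,y^k)\prod_{l=2}^k\one[U_w(y^l)<U_w(x)]\,dy.
\end{equation}
We also define
\begin{equation}\label{eq-W}
W(w)=\sum_{k=2}^Kk(k-1)\int_{X^{k-2}}m_k(0,0,y^3,\ldots,y^k)\prod_{l=3}^k\one[U_w(y^l)<0]\,dy.
\end{equation}
This measures how often the two best options of type $w$ are both close to the origin. The function $W$ is bounded, and it is strictly positive by regularity.

We use two lemmas throughout. The first is a version of the Cram\'er--Wold theorem.

\begin{lemma}\label{lem-CW}
Let $\sigma$ be a finite signed measure on $\RR^{d-1}_{++}$. Then $\sigma=0$ under either of the following conditions:
\begin{enumerate}
\item $\sigma(\{w:U_w(x)>0\})$ takes the same value for almost every $x\in\RR^d_{++}$.
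\item $\sigma$ has compact support and, for some integer $n\ge1$, $\int U_w(x)_-^n\,d\sigma(w)=0$ for all $x\in\RR^d_{++}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiate in $x_0$ in the sense of distributions, once in the first case and $n+1$ times in the second. It follows that for almost every $x'\in\RR^{d-1}_{++}$ the image of $\sigma$ under $w\mapsto w\cdot x'$ is zero. Hence the Laplace transform $\int e^{-w\cdot x'}d\sigma(w)$ vanishes almost everywhere, and by continuity everywhere, on $\RR^{d-1}_{++}$. So $\sigma=0$.
\end{proof}

The second lemma describes what happens when an indifference hyperplane passes through the origin. Let $\NN$ be the open set of $(w,s)\in\RR^{d-1}_{++}\times\RR$ such that $s\ne U_w(v)$ for every vertex $v\ne0$. It contains $\Omega\times\{0\}$.

\begin{lemma}\label{lem-corner}
Let $g(y,\theta)$ be smooth in $y\in\RR^d$ and in a parameter $\theta$. For $(w,s)\in\NN$,
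$$\int_Xg(y,\theta)\,\one[U_w(y)<s]\,dy=A(w,s,\theta)+s_-^d\,B(w,s,\theta),$$
where $A$ and $B$ are smooth and $B(w,0,\theta)=g(0,\theta)/(d!\prod_iw_i)$. On compact subsets of $\NN$, the derivatives of $A$ and $B$ up to any given order are bounded by a constant times the supremum of those of $g$ up to the same order.
\end{lemma}

The proof is given in the Appendix. Apply the lemma to (\ref{eq-ell}) one variable at a time, and use $s_-^d\,s_-^d=s_-^d(-s)^d$. On a neighborhood of $\Omega\times\{0\}$ we obtain
\begin{equation}\label{eq-split}
\ell_w(x)=a(w,x)+U_w(x)_-^d\,b(w,x),\qquad b(w,0)=\frac{W(w)}{d!\prod_iw_i},
\end{equation}
with $a$ and $b$ smooth. The value of $b(w,0)$ comes from the terms in which exactly one of the $k-1$ variables contributes its $B$ part.

\section{Random expected utility}\label{sec-REU}

It is convenient to allow from the start for menus that depend on preferences.

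\begin{definition}\label{def-pop}
A \emph{regular population} consists of an admissible $\nu$ and a regular menu distribution $\mu_w$ for each type $w$. The densities of $\mu_w$ are measurable in $w$, the bound $K$ is common to all types, and the derivatives of order at most $d$ of the (extended) densities are bounded uniformly in $w$. The population \emph{generates} the distribution $\lambda$ with density $\int\ell_w\,d\nu(w)$. Availability is \emph{exogenous} if $\mu_w=\mu$ for all $w$, and in this case we say that $\nu$ \emph{rationalizes} $(\mu,\lambda)$.
\end{definition}

Here $\ell_w$ and $W(w)$ are computed from $\mu_w$. For a regular population let
$$P(x)=\int\one[U_w(x)>0]\,W(w)\,d\nu(w).$$
Without the weight $W$, this would be the probability that $x$ is chosen from the menu $\{x,0\}$. The next proposition recovers $P$ from $\lambda$, up to an additive constant. Let $D=\partial_0\partial_1\cdots\partial_{d-1}$, and for a function $\psi$ let $\psi_t(x)=t^{-d}\psi(x/t)$.

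\begin{proposition}\label{prop-formula}
Suppose that a regular population generates $\lambda$. For every smooth $\psi$ with compact support in $\RR^d_{++}$ and $\int\psi=0$,
$$\lim_{t\downarrow0}~(-1)^d\int D\psi_t\,d\lambda=\int\psi(x)P(x)\,dx.$$
\end{proposition}

\begin{proof}
Let $J_t(w)=(-1)^d\int D\psi_t(x)\,\ell_w(x)\,dx$. Fix $w$. For small $t$, (\ref{eq-split}) together with integration by parts and a change of scale gives
\begin{equation}\label{eq-J}
J_t(w)=\int\psi(x)\,(Da)(w,tx)\,dx+(-1)^d\int D\psi(x)\,U_w(x)_-^d\,b(w,tx)\,dx.
\end{equation}
The first term tends to zero because $\int\psi=0$. For the second, note that
$$D\big[U_w(x)_-^d\big]=-d!\,\Big(\prod_iw_i\Big)\one[U_w(x)<0].$$
Therefore
$$\lim_{t\downarrow0}J_t(w)=-W(w)\int\psi\,\one[U_w<0]=W(w)\int\psi\,\one[U_w>0].$$
It remains to integrate over $w$. If $w$ ranges over a compact subset of $\Omega$, then (\ref{eq-J}) and the bounds in Lemma~\ref{lem-corner} show that $J_t(w)$ is uniformly bounded for small $t$. In the lottery case it is uniformly bounded on all of $\Omega$, by Lemma~\ref{lem-bound} in the Appendix. In both cases dominated convergence applies.
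\end{proof}

\begin{corollary}\label{cor-Wnu}
If two regular populations generate the same $\lambda$, then $W\,d\nu=\hat W\,d\hat\nu$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop-formula}, $P-\hat P$ is almost everywhere constant on $\RR^d_{++}$. Apply Lemma~\ref{lem-CW}.
\end{proof}

When $\mu$ is exogenous and observed, $W$ is a known positive function. Dividing by it gives our first main result.

\begin{proposition}\label{prop-id}
If $\mu$ is regular, then at most one admissible $\nu$ rationalizes $(\mu,\lambda)$. In particular, with three or more prizes and a regular $\mu$, the marginals identify every distribution of strictly monotone expected utility preferences.
\end{proposition}

The model can also be refuted. If $\lambda$ has a $C^d$ density near the origin, then the limit in Proposition~\ref{prop-formula} is always zero, and Lemma~\ref{lem-CW} would give $W\,d\nu=0$. No regular population generates such a $\lambda$. For example, a Luce rule with smooth positive weights produces a smooth density under any regular $\mu$, so its marginal is never that of a regular population. By comparison, \citet{AR} show that on a finite set the Luce model and unrestricted random utility produce essentially the same marginals.

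Smoothness is only needed in the limit. The next corollary applies, for instance, to finite sets of alternatives that fill up $X$. Menus are given the Hausdorff metric.

\begin{corollary}\label{cor-stable}
Let $\mu$ be regular and let $\nu$ rationalize $(\mu,\lambda)$. Let $\lambda_n$ be the distribution of choices, under any tie-breaking rule, when types are drawn from $\nu_n$ and menus are drawn independently from an arbitrary $\mu_n$. Suppose that $\nu$ and all $\nu_n$ are concentrated on one compact subset of $\Omega$. If $\mu_n\to\mu$ and $\lambda_n\to\lambda$ weakly, then $\nu_n\to\nu$ weakly.
\end{corollary}

\begin{proof}
The joint distributions of menu, type and choice live on a compact space. Under any limit point the menu has distribution $\mu$ and is independent of the type, and the choice has distribution $\lambda$. The choice is also optimal in the menu, since optimality is a closed condition. By Proposition~\ref{prop-id} the type has distribution $\nu$.
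\end{proof}

Proposition~\ref{prop-formula} uses a shrinking neighborhood of one alternative, which suggests that estimation must be slow. With three prizes and known $\mu$ this is not so.

\begin{proposition}\label{prop-rate}
Let $d=2$, let $\mu$ be regular, and let $I\subset\Omega$ be a non-degenerate compact interval. There is a constant $C$ with the following property. For every $g\in C^3(I)$ there is a continuous $c_g:X\to\RR$ with $\sup|c_g|\le C\|g\|_{C^3}$ such that
$$\int c_g\,d\lambda=\int g\,d\nu$$
whenever a distribution $\nu$ on $I$ rationalizes $(\mu,\lambda)$.
\end{proposition}

The proof is given in the Appendix. The average of $c_g$ over $N$ independent choices is an unbiased estimator of $\int g\,d\nu$ with standard error $O(N^{-1/2})$. Moreover, if the true menu distribution is within total variation distance $\epsilon$ of $\mu$, smooth or not, then the bias is at most $2\epsilon\sup|c_g|$.

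\section{Unobserved and endogenous availability}\label{sec-unobserved}

From now on the analyst observes only $\lambda$. Corollary~\ref{cor-Wnu} did not use $\mu$, so it still has force.

\begin{proposition}\label{prop-support}
If two regular populations generate the same $\lambda$, then $\nu$ and $\hat\nu$ have the same null sets. In particular they have the same support and the same set of atoms. If in both populations availability is exogenous and menus have at most two options, then $\nu=\hat\nu$.
\end{proposition}

\begin{proof}
We have $W\,d\nu=\hat W\,d\hat\nu$, and both weights are strictly positive. Under the additional assumptions both weights are constant, by (\ref{eq-W}).
\end{proof}

Thus $\lambda$ reveals whether the population is homogeneous, how many types it has, and what their preferences are, even if agents sort into menus. Once menus may have three options, the shares of the types are not identified without further assumptions.

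\begin{example}\label{ex-weights}
Take three prizes and the two types $w=1,2$. Let $g$ be a smooth density supported on a closed disc in the interior of $X$ on which $U_1>0>U_2$. Let $L_w(x)$ and $G_w(x)$ be the probabilities that type $w$ prefers $x$ to a uniform draw and to a draw from $g$, respectively. A menu of two uniform draws gives choice density $4L_w$. Adding a third option drawn from $g$ gives $4L_wG_w+gL_w^2$. The function $L_w$ is smooth off the line $U_w=0$. Near that line $g=0$, and $G_w$ equals $0$ for type 1 and $1$ for type 2.

In the first population the types have equal shares. Each of these two kinds of menus has probability $\epsilon$, and the other menus are uniform singletons. The choice density is then
$$2(1-2\epsilon)+\epsilon h+\epsilon(2L_1+4L_2)$$
for a smooth $h$ that does not depend on $\epsilon$. In the second population the shares are $1/3$ and $2/3$, uniform pairs have probability $3\epsilon/2$, and singletons have density $m_1=2(1-2\epsilon)+\epsilon h$. For small $\epsilon$ both populations are regular with exogenous availability, and they generate the same $\lambda$.
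\end{example}

\section{Independent draws}\label{sec-independent}

In Example~\ref{ex-weights} menus of different sizes are filled from different distributions. We now assume that all options come from one distribution.

\begin{definition}\label{def-indep}
An \emph{independent draws model} is a pair $(f,\tau)$. Here $f$ is a smooth and strictly positive probability density on $X$, and $\tau$ is a distribution of $(w,k)\in\Omega\times\{1,2,\ldots\}$ such that:\\
(i) $w$ lies in a compact subset of $\Omega$;\\
(ii) $\tau(k\ge2)>0$, and $\EE[k\mid w,\,k\ge2]$ is bounded in $w$.\\
An agent with characteristics $(w,k)$ maximizes $U_w$ over $k$ independent draws from $f$.
\end{definition}

The analyst need not know the compact set in (i) or the bound in (ii). Let $F_w(s)=\int_Xf\,\one[U_w<s]$. The model generates the distribution $\lambda$ with continuous density
\begin{equation}\label{eq-indep}
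\ell(x)=f(x)\int k\,F_w(U_w(x))^{k-1}\,d\tau(w,k).
\end{equation}

Since $k$ may depend on $w$, agents may choose how much to search. Since $k$ may be unbounded, the definition also covers the steady state of a job ladder in which the unemployed accept every offer. There the utility of employed workers has distribution function $F_w/(1+\kappa(1-F_w))$, where $\kappa$ is the ratio of the on-the-job offer rate to the separation rate. This corresponds to a geometric $k$.

An agent with one option reveals nothing about her type. The most that can be identified is therefore $f$ and the restriction of $\tau$ to $\{k\ge2\}$. This restriction determines the distribution of $k$, and it determines all of $\tau$ when $k$ is independent of $w$.

\begin{proposition}\label{prop-main}
Suppose that the independent draws models $(f,\tau)$ and $(\hat f,\hat\tau)$ generate the same $\lambda$. Then $f=\hat f$, and $\tau=\hat\tau$ on $\{k\ge2\}$, under any one of the following conditions:
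\begin{enumerate}
\item Both $f$ and $\hat f$ are real analytic on a neighborhood of $X$.
\item The density is known, that is, $f=\hat f$.
\item In both models there are finitely many types, and $k$ is bounded and independent of $w$.
\end{enumerate}
\end{proposition}

Condition 2 holds when the analyst sees how often each alternative is available but not which alternatives are available together, a case raised at the end of \citet{AR}. Conditions 1 and 3 use no data on availability.

By Lemma~\ref{lem-corner} we can write
\begin{equation}\label{eq-F}
F_w(s)=A_w(s)+s_-^dB_w(s),
\end{equation}
where $A$ and $B$ are smooth on $\NN$ and $B_w(0)>0$. The hyperplane $U_w=0$ meets the interior of $X$, so $0<A_w(0)<1$ and $A_w'(0)>0$. The next lemma says that no analytic transformation other than a constant removes the singularity in (\ref{eq-F}).

\begin{lemma}\label{lem-chi}
Let $w\in\Omega$, and let $\chi$ be real analytic on an open interval containing $F_w(0)$. If the left and right derivatives of $\chi(F_w(s))$ at $s=0$ agree to all orders, then $\chi$ is constant.
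\end{lemma}

\begin{proof}
The hypothesis says that $\chi\big(A_w(s)+(-s)^dB_w(s)\big)-\chi\big(A_w(s)\big)$ is flat at $0$. If $\chi$ is not constant, then $\chi'(z)=c(z-A_w(0))^n(1+o(1))$ for some $c\ne0$ and $n\ge0$. By the mean value theorem and $d\ge2$, the difference above equals $c\,(A_w'(0)s)^n(-s)^dB_w(0)(1+o(1))$. This is not flat.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-main}]
Let $\tau_k=\tau(\cdot\times\{k\})$ and $\rho=\sum_{k\ge2}(\tau_k+\hat\tau_k)$. Put
$$q_k=\frac{d\tau_k}{d\rho},\qquad q=\sum_{k\ge2}q_k,\qquad\phi_w(z)=\sum_{k\ge2}kq_k(w)z^{k-1},\qquad\Phi(z)=\EE[z^k].$$
Hats denote the same objects in the second model. Then $q+\hat q=1$ $\rho$-almost everywhere, and
\begin{equation}\label{eq-rho}
\ell(x)=f(x)\Big[\tau(k=1)+\int\phi_w\big(F_w(U_w(x))\big)\,d\rho(w)\Big].
\end{equation}

\medskip
\noindent\emph{Step 1: One type.} Suppose that $\rho$ is concentrated on a single $w$. The distribution function of $U_w$ under $\lambda$ is then $\Phi(F_w)=\hat\Phi(\hat F_w)$. So $\hat F_w=\Theta(F_w)$, where $\Theta=\hat\Phi^{-1}\circ\Phi$ is an increasing bijection of $[0,1]$ that is analytic on $(0,1)$. By (\ref{eq-indep}), in the interior of $X$ we have
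$$\frac{\hat f(x)}{f(x)}=\Theta'\big(F_w(U_w(x))\big).$$
The left side is smooth, so $\Theta'$ is constant by Lemma~\ref{lem-chi}. Hence $\Theta$ is the identity, $f=\hat f$ and $\Phi=\hat\Phi$, as required. From now on the support of $\rho$ has at least two points.

\medskip
\noindent\emph{Step 2: Expansion at the origin.} For small $|s|$, uniformly on the support of $\rho$, (\ref{eq-F}) gives
\begin{equation}\label{eq-beta}
\phi_w(F_w(s))=\phi_w(A_w(s))+s_-^d\,\beta_w(s),
\end{equation}
where
$$\beta_w(s)=B_w(s)\int_0^1\phi_w'\big(A_w(s)+\theta(-s)^dB_w(s)\big)\,d\theta.$$
The arguments of $\phi_w$ here stay in a compact subinterval of $(0,1)$. On this interval each derivative of $\phi_w$ is at most a constant times $q(w)$. In particular, each derivative of $\phi_w\circ A_w$ and of $\beta_w$ is bounded uniformly in $w$. If $M$ is the bound in Definition~\ref{def-indep}(ii), Jensen's inequality gives $\phi_w'(z)\ge2q(w)z^M$. Write $\beta_{w,n}$ for the $n$th Taylor coefficient of $\beta_w$ at $0$. We have shown that
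\begin{equation}\label{eq-comparable}
C^{-1}q(w)\le\beta_{w,0}\le Cq(w),
\end{equation}
and the same holds with hats.

Let $R=f/\hat f$, and let $R_j$ be the homogeneous part of degree $j$ of its Taylor series at the origin. By (\ref{eq-rho}), (\ref{eq-beta}) and $\ell=\hat\ell$, the function
$$R(x)\int U_w(x)_-^d\,\beta_w(U_w(x))\,d\rho-\int U_w(x)_-^d\,\hat\beta_w(U_w(x))\,d\rho$$
is smooth on $X$ near the origin. It vanishes on the non-empty open cone where $U_w(x)>0$ for every $w$ in the support of $\rho$. It is therefore flat at the origin. Evaluate it at $tx$ and take the coefficient of $t^{d+n}$. Abbreviating $U=U_w(x)$, we get for all $n\ge0$ and $x\in\RR^d_{++}$ that
\begin{equation}\label{eq-orders}
\sum_{j=0}^nR_j(x)\int U_-^d\,U^{n-j}\beta_{w,n-j}\,d\rho=\int U_-^d\,U^n\hat\beta_{w,n}\,d\rho.
\end{equation}
For $n=0$, Lemma~\ref{lem-CW} yields $\hat\beta_{w,0}=R_0\beta_{w,0}$ almost everywhere. Together with (\ref{eq-comparable}) and $q+\hat q=1$, this shows that $q$, $\hat q$ and $\beta_{w,0}$ are bounded away from zero.

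\medskip
\noindent\emph{Step 3: $R_n=0$ for every $n\ge1$.} We use induction on $n$. If $R_j=0$ for $1\le j<n$, then (\ref{eq-orders}) becomes
\begin{equation}\label{eq-key}
R_n(x)\int U_-^d\,\beta_{w,0}\,d\rho=\int U_-^d\,U^n\big(\hat\beta_{w,n}-R_0\beta_{w,n}\big)\,d\rho.
\end{equation}
Let $\underline r(x')$ and $\bar r(x')$ be the minimum and maximum of $w\cdot x'$ over the support of $\rho$. On the open set where $0<x_0<\underline r(x')$ we have $U_-^d=(-U)^d$, so there (\ref{eq-key}) is an identity between polynomials. It follows that (\ref{eq-key}) holds for all $x$ with $(-U)^d$ in place of $U_-^d$. By subtraction it also holds on $\RR^d_{++}$ with $U_+^d$ in place of $U_-^d$.

By Step 2, $|\hat\beta_{w,n}-R_0\beta_{w,n}|\le C\beta_{w,0}$. The integral on the left of (\ref{eq-key}) is positive when $x_0<\bar r(x')$, and its counterpart with $U_+^d$ is positive when $x_0>\underline r(x')$. Dividing by these integrals gives
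\begin{align*}
|R_n(x)|&\le C\,(\bar r(x')-x_0)^n&&\text{for }0<x_0<\bar r(x'),\\
|R_n(x)|&\le C\,(x_0-\underline r(x'))^n&&\text{for }x_0>\underline r(x').
\end{align*}
So the polynomial $x_0\mapsto R_n(x_0,x')$, whose degree is at most $n$, vanishes to order $n$ at both $\underline r(x')$ and $\bar r(x')$. Because the support of $\rho$ has two points, these numbers differ for a non-empty open set of $x'$. Hence $R_n=0$.

\medskip
\noindent\emph{Step 4: Conclusion.} By Step 3, the left side of (\ref{eq-key}) is zero for every $n\ge1$. Lemma~\ref{lem-CW} then shows that
\begin{equation}\label{eq-flat}
\hat\beta_w-R_0\beta_w\text{ is flat at }0\text{ for }\rho\text{-almost every }w.
\end{equation}
Under condition 1, $R$ is analytic and has a constant Taylor series, so it is constant. Both densities integrate to one, so $f=\hat f$. Thus under condition 1 or 2 we have $R_0=1$ and $F_w=\hat F_w$. By (\ref{eq-beta}) and (\ref{eq-flat}), Lemma~\ref{lem-chi} applies to $\chi=\phi_w-\hat\phi_w$ for almost every $w$. This power series is therefore constant, which means that $q_k(w)=\hat q_k(w)$ for all $k\ge2$.

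The remaining argument for condition 3 is given in the Appendix.
\end{proof}

\section{The role of the assumptions}\label{sec-limits}

Our results use at least two dimensions, a corner, and agreement among the agents on the edges at that corner. The following examples remove these features one at a time.

\begin{example}[One dimension]
Let $X=[0,1]$ and suppose that everyone prefers more, as with lotteries over two prizes. Take any bounded distribution of $k$ that gives positive probability to $k=1$, and let $\Phi$ be its generating function. The distribution function $F=\Phi^{-1}$ has a positive analytic density, and the best of $k$ draws from $F$ is uniform. A uniform $\lambda$ is therefore consistent with all of these distributions of menu sizes. So analyticity by itself does not explain Proposition~\ref{prop-main}.
\end{example}

\begin{example}[No corner]
Let $X$ be the unit ball in $\RR^3$, and let menus consist of $k$ uniform draws for a fixed $k$. The volume of a spherical cap is a cubic polynomial in its height, so every $\ell_w$ is a polynomial of degree at most $3(k-1)$. Any sufficiently large finite set of types thus satisfies a non-trivial relation $\sum_i\sigma_i\ell_{w^i}=0$. Integrating gives $\sum_i\sigma_i=0$. After normalization, the positive and negative parts of $\sigma$ are distributions with disjoint supports that produce the same $(\mu,\lambda)$.
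\end{example}

\begin{example}[No common ranking]
Let $X$ be the probability simplex in $\RR^4$, and let menus consist of three uniform draws. A preference is now any unit vector $u$ in $V=\{z\in\RR^4:\sum_iz_i=0\}$. Choose a smooth $h\ne0$ with compact support in $(0,1)$ and $\int h=0$. Define $H$ on $V$ by
$$H\big(r(\alpha,1-\alpha,-\gamma,\gamma-1)\big)=\operatorname{sgn}(r)\,h(\alpha)h(\gamma),\qquad\alpha,\gamma\in(0,1),$$
and by $H=0$ elsewhere. The hemispherical transform is a bijection of the space of smooth odd functions on the sphere \citep{Rubin}. So there is a signed measure $\sigma$ with a smooth odd density such that $\sigma(\{u:u\cdot z>0\})=H(z)$.

Let $L_u(x)$ be the probability that $u$ prefers $x$ to a uniform draw. The choice density of $u$ is a constant times $L_u^2$. Since $L_{-u}=1-L_u$ and $\sigma$ is odd, $\int L_u^2\,d\sigma=\int L_u\,d\sigma$, which is proportional to $\int_XH(x-y)\,dy$. Use $(r,\alpha,\gamma)$ as coordinates for $x-y$. The Jacobian is proportional to $r^2$. The constraint $y\ge0$ does not involve $\gamma$ when $r>0$, and does not involve $\alpha$ when $r<0$. Since $\int h=0$, the integral vanishes for every $x\in X$. Adding a small multiple of $\sigma$ to the uniform distribution of preferences therefore changes binary choice probabilities and leaves $(\mu,\lambda)$ unchanged.
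\end{example}

\section{Final comments}

With finitely many alternatives and unrestricted preferences, the marginals say little about heterogeneity. For monotone expected utility and a regular exogenous menu distribution, they say as much as conditional choice probabilities do. Under the independent draws assumptions of Proposition~\ref{prop-main}, even the marginal distribution of menus can be recovered from choices.

Several questions remain. We have given refutable implications but not an axiomatic characterization of the rationalizable marginals. We do not know whether smoothness of an unknown $f$ suffices in Proposition~\ref{prop-main} when there are infinitely many types. Finally, our only rate of estimation is for $d=2$ and known $\mu$. The proof of Proposition~\ref{prop-main} uses derivatives of all orders at one point, and we make no claim about how accurately its parameters can be estimated, or about the effect of errors in choice.

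\appendix

\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem-corner}}

\smallskip

We suppress $\theta$. Let
$$S_{w,s}=\{y:~y'\ge0,~s+w\cdot y'<y_0<0\}.$$
This set is empty for $s\ge0$. For $s<0$ it equals $|s|\,S_{w,-1}$, and $S_{w,-1}$ is a simplex of volume $1/(d!\prod_iw_i)$. Hence $\int_{S_{w,s}}g=s_-^dB(w,s)$, where
$$B(w,s)=\int_{S_{w,-1}}g(-s\eta)\,d\eta.$$
Rescaling $\eta_i$ by $w_i$ for $i\ge1$ makes the domain independent of $w$. So $B$ is smooth, and it has the stated value at $s=0$. We must show that
$$A(w,s)=\int_{X\cap\{U_w<s\}}g-\int_{S_{w,s}}g$$
is smooth near any $(w^*,s^*)\in\NN$. By a partition of unity we may assume that $g$ is supported in a small ball around a point $y^*$.

Suppose that $y^*=0$. Then $X$ may be replaced by $\RR^d_+$, and
$$A(w,s)=\int_{y'\ge0}\int_0^{s+w\cdot y'}g(y_0,y')\,dy_0\,dy',$$
where the inner integral is oriented. This is smooth.

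Suppose that $y^*\ne0$, and take the ball to stay away from the origin. The integral over $S_{w,s}$ is smooth near $(w^*,s^*)$ if $s^*\ne0$, and is zero nearby if $s^*=0$. Consider the integral over $X\cap\{U_w<s\}$. If $y^*\notin X$ or $U_{w^*}(y^*)\ne s^*$, then it is locally independent of $(w,s)$. Otherwise $y^*$ lies in the relative interior of a face of $X$ that has a non-zero vertex. Since $(w^*,s^*)\in\NN$, the function $U_{w^*}$ is not constant on this face. Choose a unit vector $e$ parallel to the face with $U_{w^*}(e)>0$. Near $y^*$, the set $X$ coincides with a polyhedron $T$ that is invariant under translations along $e$. The integral therefore equals
$$\int_{T\cap e^\perp}\int_{-\infty}^{(s-U_w(z))/U_w(e)}g(z+re)\,dr\,dz,$$
which is smooth near $(w^*,s^*)$. Smoothness in $\theta$ and the bounds on derivatives can be read from the same formulas.

\bigskip

\noindent\textbf{The uniform bound in Proposition~\ref{prop-formula}}

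\begin{lemma}\label{lem-bound}
In the lottery case, for any regular population and any $\psi$ as in Proposition~\ref{prop-formula}, there are $C$ and $t_0>0$ such that $|J_t(w)|\le C$ for all $w\in\Omega$ and $t<t_0$.
\end{lemma}

\begin{proof}
Multiplying by a fixed cutoff, we may take the extension of each $m_k$ to be supported in $[-2,2]^{dk}$. Choose $t_0$ so that $\psi_t$ is supported in the interior of $X$ for $t<t_0$. Fix $w$, and write $U=U_w$ and $u=(1,-w)$. No constant below depends on $w$ or $t$.

Let $Q=\{y:~y'\ge0,~\sum_{i=0}^{d-1}y_i\le1\}$, so that $X=Q\cap\{y_0\ge0\}$. Almost everywhere,
$$\one_{X\cap\{U<s\}}=\big(\one_X-\one_{Q\cap\{U>s\}}\big)+\one_{Q\cap S_{w,s}}.$$
Substitute this into (\ref{eq-ell}) and expand the product. This gives
$$\ell_w(x)=\Gamma_1(x,U(x))+\Gamma_2(x,U(x)),$$
where $\Gamma_1(x,s)$ collects the terms with at least one factor $\one_{Q\cap S_{w,s}}$ and $\Gamma_2(x,s)$ collects the rest. We bound their contributions to $J_t(w)$ separately.

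\smallskip
\emph{The term $\Gamma_1$.} On $S_{w,s}$ we have $|u_iy_i|\le|s|$ for all $i$. So for every $I\subseteq\{0,\ldots,d-1\}$, the volume of $S_{w,s}\cap[-2,2]^d$ is at most $C\prod_{i\in I}(|s|/|u_i|)$. The same bound holds for $\Gamma_1(x,s)$ and its derivatives in $x$ of order at most $d$.

Choose an index $*$ that maximizes $|u_i|$. Put $c_i=u_i/u_*$ and $T_i=\partial_i-c_i\partial_*$. Then $|c_i|\le1$, $T_iU=0$, and
$$D=\sum_I\Big(\prod_{i\in I}c_i\Big)\,\partial_*^{|I|}\prod_{i\notin I}T_i.$$
In $\int D\psi_t(x)\,\Gamma_1(x,U(x))\,dx$, integrate by parts with the operators $T_i$. They act only on the first argument of $\Gamma_1$. On the support of $\psi_t$ we have $|U(x)|\le Ct|u_*|$. The term indexed by $I$ is therefore at most
$$C\,\Big(\prod_{i\in I}|c_i|\Big)\,t^{-|I|}\prod_{i\in I}\frac{t|u_*|}{|u_i|}=C.$$

\emph{The term $\Gamma_2$.} In the coordinates $\zeta=(1-\sum_iy_i,\,y')$, the set $Q$ is $\RR^d_+$ and $U=1-\gamma\cdot\zeta$, where $\gamma=(1,1+w_1,\ldots,1+w_{d-1})$. Apart from terms that do not depend on $s$, $\Gamma_2$ is a sum of a bounded number of terms of the form
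$$\Gamma(x,s)=\int_{\zeta\ge0}g(x,\zeta^1,\ldots,\zeta^n)\,\one\big[s<1-\max_l\gamma\cdot\zeta^l\big]\,d\zeta.$$
Here $g$ is smooth, has uniformly bounded support, and has uniformly bounded derivatives of order at most $d$. Rescaling $\zeta$ by $1-s$ shows that $\Gamma$ is smooth for $s<1$.

Let $\eta$ be smooth with compact support in $(-\infty,1)$, and put
$$N(\zeta)=\int_{-\infty}^{1-\max_l\gamma\cdot\zeta^l}\eta(s)\,ds,\qquad E_i=\sum_{l=1}^n\frac{\partial}{\partial\zeta^l_i},\qquad E_I=\prod_{i\in I}E_i.$$
Moving along $E_i$ raises every $\gamma\cdot\zeta^l$ at rate $\gamma_i$. Applying $E_i$ to $N$ thus amounts to replacing $\eta$ by $-\gamma_i\eta'$. Hence
$$\Big(\prod_{i\in I}\gamma_i\Big)\Big|\int\eta^{(|I|)}(s)\,\Gamma(x,s)\,ds\Big|=\Big|\int g\,\one[\zeta\ge0]\,E_IN\,d\zeta\Big|.$$
Each term of $E_I$ differentiates each scalar variable at most once. So the distribution $E_I(g\,\one[\zeta\ge0])$ is a measure, and its total variation is controlled by the derivatives of $g$ of order at most $|I|$. Since $N$ and $E_IN$ are continuous and $|N|\le\|\eta\|_1$, the right side is at most $C\|\eta\|_1$. The same argument applies after differentiating $g$ in the variables $x_i$ with $i\notin I$. As $\eta$ is arbitrary,
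$$\Big(\prod_{i\in I}\gamma_i\Big)\Big|\partial_s^{|I|}\Big(\prod_{i\notin I}\partial_i\Big)\Gamma(x,s)\Big|\le C\qquad\text{for }s<1.$$
Now $|u_i|\le\gamma_i$, and $U<1$ on the support of $\psi_t$. By the chain rule, $D[\Gamma_2(x,U(x))]$ is bounded on this support. Integrating by parts completes the proof.
\end{proof}

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop-rate}}

\smallskip

By (\ref{eq-split}), $W(w)=2w\,b(w,0)$ is smooth and positive on $I$. Fix a bounded linear operator that extends functions in $C^3(I)$ to $C^3$ functions supported in one compact subinterval of $(0,\infty)$. Fix also a smooth $\eta$ with compact support in $(0,\infty)$ and $\int\xi\eta(\xi)\,d\xi=1$. Given $g\in C^3(I)$, let $G$ be the extension of $g/W$, and set
$$\psi(x)=-G'(x_0/x_1)\,\eta(x_1).$$
This function is $C^2$ and has compact support in $\RR^2_{++}$. Using the coordinates $x=(r\xi,\xi)$, we find that $\int\psi=0$ and $\int\psi\,\one[U_w<0]=-G(w)$.

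Let $e(w,x,t)=D_x[U_w(x)^2\,b(w,tx)]$. This function is smooth, and $e(w,x,0)=-W(w)$. Since $U_w(x)_-^2$ has a Lipschitz gradient, we may integrate by parts twice in the second term of (\ref{eq-J}). For $w\in I$ and small $t$ this gives
$$J_t(w)-g(w)=\int\psi(x)\big[(Da)(w,tx)-(Da)(w,0)\big]dx-\int_0^wG'(r)\,E(w,r,t)\,dr,$$
where
$$E(w,r,t)=\int\xi\eta(\xi)\big[e(w,(r\xi,\xi),t)+W(w)\big]d\xi.$$
Both $E$ and the bracket in the first integral are smooth and vanish at $t=0$. Three derivatives in $w$ of the right side involve derivatives of $G$ of order at most three. Hence $\|J_t-g\|_{C^3(I)}\le Ct\|g\|_{C^3(I)}$.

Fix a small $t$ with $Ct\le1/2$. The linear map $g\mapsto J_t$ is then invertible on $C^3(I)$, and its inverse has norm at most 2. Given $g$, build $\psi$ from the preimage of $g$ and let $c_g=D\psi_t$. Then $\int c_g\,\ell_w=g(w)$ for every $w\in I$, and $\sup|c_g|\le C\|g\|_{C^3}$. Integrating with respect to $\nu$ gives the result.

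\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop-main} under condition 3}

\smallskip

We continue from Steps 1--4. Let $w^1,\ldots,w^p$ be the support of $\rho$, and index objects by $i$ in place of $w^i$. By Step 2 and independence, these are exactly the types that occur in each model. Let $\nu_i>0$ and $\hat\nu_i>0$ be their shares. The functions $\Phi'$ and $\hat\Phi'$ are non-constant polynomials with non-negative coefficients, and on $X$
\begin{equation}\label{eq-finite}
R\sum_i\nu_i\,\Phi'(F_i(U_i))=\sum_i\hat\nu_i\,\hat\Phi'(\hat F_i(U_i)).
\end{equation}

\emph{The shares.} Fix $i$ and let $H_i=X\cap\{U_i=0\}$. By Lemma~\ref{lem-corner}, each $F_j$ and $\hat F_j$ is smooth except at finitely many points. Distinct types have non-parallel indifference hyperplanes. So there is a dense subset of $H_i$, consisting of interior points of $X$, near which all terms of (\ref{eq-finite}) with $j\ne i$ are smooth. Near such a point, (\ref{eq-beta}) shows that
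$$(U_i)_-^d\,\big[R\,\beta_i(U_i)-\hat\beta_i(U_i)\big]$$
is smooth. This function vanishes on one side of $H_i$, so the bracket is flat along $H_i$. By (\ref{eq-flat}) and $\beta_i(0)>0$, the function $R-R_0$ is flat at these points. By continuity it is flat at every point of $H_i$.

The convex set $X$ contains points on both sides of $H_i$, so the distance from $x\in X$ to $H_i$ is at most $C|U_i(x)|$. Thus $f-R_0\hat f=O(|U_i|^n)$ on $X$ for every $n$. It follows that there is a constant $c_i$ with
$$F_i(s)=R_0\hat F_i(s)+c_i+O(|s|^n)\qquad\text{for every }n.$$
By this equation, (\ref{eq-beta}) and (\ref{eq-flat}), Lemma~\ref{lem-chi} applies to the polynomial
$$\chi_i(z)=R_0\,\nu_i\,\Phi'(z)-\hat\nu_i\,\hat\Phi'\big((z-c_i)/R_0\big).$$
So $\chi_i$ is constant. Comparing leading coefficients shows that $\hat\nu_i/\nu_i$ does not depend on $i$. Hence $\hat\nu=\nu$.

\smallskip
\emph{The menu sizes, up to an affine change.} We claim that for some constant $c$,
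\begin{equation}\label{eq-affine}
\hat\Phi'(z)=R_0\,\Phi'(R_0z+c).
\end{equation}
We already know this for $c=c_i$, up to an additive constant. If $\Phi'$ has degree one, that constant can be absorbed into $c$. If the degree is higher, comparing the second-highest coefficients shows that all $c_i$ are equal. Evaluating (\ref{eq-finite}) at $x=0$ then shows that the additive constant is zero.

Exchanging the two models replaces $c$ by $-c/R_0$, so we may assume that $c\ge0$. Integrating (\ref{eq-affine}) over $[0,1]$ gives $\Phi(R_0+c)=1+\Phi(c)$. Thus $\delta=R_0+c-1$ is non-negative, and $\delta=0$ if and only if $c=0$.

\smallskip
\emph{The density.} We finish with a substitutes argument in the spirit of \citet{BGH}. Let $h=R_0\hat f-f$, so that $h(0)=0$ and $\int h=R_0-1$. Write $y\prec_ix$ for $U_i(y)<U_i(x)$. For $\theta\in[0,1]$ put
$$f_\theta=f+\theta h,\qquad Z_{i,\theta}(x)=\theta c+\int_{y\prec_ix}f_\theta(y)\,dy.$$
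By (\ref{eq-affine}),
\begin{equation}\label{eq-ends}
\ell=f_\theta\sum_i\nu_i\,\Phi'(Z_{i,\theta})\qquad\text{for }\theta=0\text{ and }\theta=1.
\end{equation}
Let $Y=\{h>0\}$ and $V_i(\theta)=\int_Yf_\theta\,\Phi'(Z_{i,\theta})$. The function $\omega=f_\theta\,\Phi''(Z_{i,\theta})$ is positive almost everywhere. We have
$$\partial_\theta Z_{i,\theta}(x)=\delta-\int_{y\succ_ix}h(y)\,dy,\qquad\Phi'(Z_{i,\theta}(x))=\Phi'(\theta c)+\int_{y\prec_ix}\omega(y)\,dy.$$
Differentiate $V_i$ and substitute these two expressions. The integrals over $Y\times Y$ cancel, which leaves
\begin{align*}
V_i'(\theta)={}&\Phi'(\theta c)\int_Yh+\delta\int_Y\omega\\
&+\int_{x\in Y}\int_{y\in X\setminus Y}\Big(h(x)\,\omega(y)\,\one[y\prec_ix]+\omega(x)\,|h(y)|\,\one[y\succ_ix]\Big)\,dy\,dx.
\end{align*}
Each term is non-negative. By (\ref{eq-ends}), $\sum_i\nu_iV_i(0)=\lambda(Y)=\sum_i\nu_iV_i(1)$. So each term is zero for almost every $\theta$.

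Suppose that $\delta>0$. Then $Y$ has measure zero, so $h\le0$ and $Z_{i,1}\ge Z_{i,0}+\delta$ for all $i$. Since $h(0)=0$ and $\Phi'$ is strictly increasing on $\RR_+$, this contradicts (\ref{eq-ends}) at $x=0$. Hence $\delta=c=0$ and $R_0=1$, and (\ref{eq-affine}) gives $\hat\Phi=\Phi$. Finally, $\int h=0$. If $h$ were not identically zero, then both $Y$ and $\{h<0\}$ would have positive measure, and the double integral would be positive. So $\hat f=f$, and the proof is complete.

\end{document}
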